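# Sensitivity Analysis for Smooth Variational Inequalities on Polyhedral Sets: Exact Linearization for Almost Every Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

After a small change in its data, a nonmonotone equilibrium model can have several solutions near a given one, or none. Qiu and Magnanti showed that a positive definiteness condition on the Jacobian makes the local solution set of a variational inequality on a fixed polyhedron directionally differentiable. For strictly differentiable mappings, we replace that condition by a transversality condition, which holds for all Jacobians outside the zero set of a nonzero polynomial. Under this condition, the perturbed local solutions correspond one-to-one to the solutions of the linearized problem, with a higher-order correction to its constant term. The correspondence preserves active faces and is exact to first order. Transversality is also necessary for such a correspondence to exist for all smooth problems with a given Jacobian. For transversal Jacobians, we then characterize the first-order data that guarantee directional differentiability. These include problems of degree zero.

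**Key words.** Sensitivity Analysis, Variational Inequalities, Linearization, Normal Maps, Transversality.

## 1. Introduction

This paper studies a variational inequality whose feasible set is a polyhedron and whose mapping depends on a parameter. Traffic networks, markets and games lead to such models, and the usual way to predict their response to a change in data is to solve a linearized problem. We ask how much of the true response this problem captures when it can have several solutions or none.

The answer is known when the linearized problem has exactly one solution for every constant term. This is the strong regularity of Robinson [1980], characterized on polyhedra by Robinson [1992] and by Dontchev and Rockafellar [1996]. A continuously differentiable problem then has a locally unique, Lipschitz continuous and directionally differentiable solution; see also Kyparisis [1988].

Qiu and Magnanti [1987] allowed nonunique perturbed solutions. Their main result (Theorem 3.2.1 and Corollary 3.2.1) assumes that the Jacobian is positive definite on the span of the critical cone. It concludes that the local solution set has a directional derivative, which uniquely solves the linearized problem. Kyparisis [1992] and King and Rockafellar [1992] weakened the hypotheses. Gowda and Pang [1994] obtained existence and stability from a nonzero topological degree; Facchinei and Pang [2003, Chapter 5] give a full account.

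These multivalued results bound the perturbed solutions, but do not determine their number or their active constraints. Degree theory also gives no existence statement when the degree is zero. That case is delicate. A linear complementarity problem of degree zero can be solvable for every constant term (Howe [1983]), and solvability for every constant term can be lost under an arbitrarily small change of the matrix (Kelly and Watson [1979]).

We prove that, for a strictly differentiable mapping and almost every Jacobian, the linearized problem reproduces the entire local solution set once its constant term is corrected by a higher-order amount. We identify the Jacobians with this property exactly and call them *transversal*. They include all strongly regular Jacobians, and hence those of Qiu and Magnanti's corollary. No monotonicity, uniqueness, strict complementarity or degree condition is required. We do assume more smoothness than Qiu and Magnanti, who need differentiability only at the reference point. Example 2.1 shows that our stronger conclusion fails under their smoothness assumptions.

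Two earlier studies are close in form. Kuntz and Scholtes [1995] examined when a piecewise smooth map is locally equivalent to its directional derivative. Miranda-Villatoro, Castaños and Franci [2021] compared linear complementarity problems by homeomorphisms of source and target, and studied stability under changes of the matrix. We are not aware of an earlier criterion that covers nonlinear perturbations of noninjective normal maps, with coordinate changes tangent to the identity.

Our proof follows the plan of Mather [1969] for smooth maps: first solve the linearized equation for the two coordinate changes, then pass to the nonlinear one. Here both steps must be carried out with Lipschitz maps that respect a polyhedral subdivision. The genericity theorem is related to those of Mather [1973] on projections, Whiteley [1989] on incidence structures, and Athanasiadis [1999] on hyperplane arrangements. Its proof borrows from rigidity theory the device of differentiating a linear dependence at a generic point (see Connelly [2005]).

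Section 2 states the assumptions and illustrates their roles. Section 3 contains the main results. Section 4 interprets them for traffic equilibria, and Section 5 gives an example of degree zero.

## 2. Formulation

Let $P\subseteq\mathbb R^n$ be a polyhedron. For $\varepsilon\in\mathbb R^m$, consider

$$\mathrm{VI}(\varepsilon):\quad\text{find }x\in P\text{ with }F(x,\varepsilon)^T(x'-x)\ge0\text{ for all }x'\in P,$$

with solution set $S(\varepsilon)$. Fix $x^*\in S(0)$, and suppose that $F$ is defined on a neighborhood of $(x^*,0)$. Put $F^*=F(x^*,0)$. The *critical cone* $K$ consists of the vectors in the tangent cone of $P$ at $x^*$ that are orthogonal to $F^*$. Qiu and Magnanti denote it by $P^\perp$.

All norms are Euclidean unless otherwise marked. We write $\operatorname{lip}_\rho g$ for the least Lipschitz constant of $g$ on the closed ball of radius $\rho$ about the origin, and $\operatorname{lip}g$ when $\rho=\infty$. Call $g$ *negligible* if $g(0)=0$ and $\operatorname{lip}_\rho g\to0$ as $\rho\downarrow0$.

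**Assumption 2.1.** (Strict differentiability) For some matrices $M$ and $B$, the remainder

$$h(w,\varepsilon)=F(x^*+w,\varepsilon)-F^*-Mw-B\varepsilon$$

is negligible.

Every $C^1$ mapping satisfies this assumption, with $M=\nabla_xF(x^*,0)$ and $B=\nabla_\varepsilon F(x^*,0)$. Put $\omega(\rho)=\operatorname{lip}_\rho h$. The linearized problem with constant term $r$ has the solution set

$$L(r)=\{u\in K:(Mu+r)^T(u'-u)\ge0\text{ for all }u'\in K\}.$$

The map $L$ has closed graph, and $L(tr)=tL(r)$ for $t>0$.

The next definition is that of Qiu and Magnanti, with nonemptiness made explicit. In it, $U$ is a sufficiently small neighborhood of $x^*$.

**Definition 2.1.** Let $D(\varepsilon_0)$ be the set of limits of sequences $(x_j-x^*)/t_j$, where $t_j\downarrow0$ and $x_j\in S(t_j\varepsilon_0)\cap U$. The local solution set is *directionally differentiable* along $\varepsilon_0$, with derivative $d$, if $S(t\varepsilon_0)\cap U\ne\emptyset$ for all small $t>0$ and every such sequence converges to $d$.

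Our second assumption uses the normal map of Robinson [1992]. Let $\Pi$ be the projection onto $K$, let $K^\circ$ be the polar cone, and put

$$\Lambda(z)=M\Pi z+z-\Pi z.$$

A *cell* is a cone $\tau=G+H$, where $G$ is a face of $K$, $H$ is a face of $K^\circ$, and $G\perp H$. We use the following standard facts.

- There are finitely many cells, and their relative interiors $\operatorname{ri}\tau$ partition $\mathbb R^n$.
- Faces of cells are cells. Every cell is a face of an $n$-dimensional cell $G+(K^\circ\cap G^\perp)$.
- On $G+H$, the map $\Pi$ is the orthogonal projection onto $\operatorname{span}G$.

Thus $\Lambda$ agrees on $\tau$ with a linear map $\Lambda_\tau$ defined on $X_\tau=\operatorname{span}\tau$. Let $W_\tau$ be the range of $\Lambda_\tau$.

**Assumption 2.2.** (Transversality) The matrix $M$ is *transversal on $K$*, meaning:

**(T1)** Every $\Lambda_\tau$ is injective.

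**(T2)** Whenever distinct points $z_i\in\operatorname{ri}\tau_i$, $i=1,\dots,l$, have the same image under $\Lambda$, the relations $\nu_i\perp W_{\tau_i}$ and $\sum_i\nu_i=0$ imply that every $\nu_i$ is zero.

By duality, the implication in (T2) says that for arbitrary $a_1,\dots,a_l\in\mathbb R^n$ there is a single $y$ with

$$y-a_i\in W_{\tau_i}\qquad(i=1,\dots,l).\tag{2.1}$$

In words, the degeneracies of coexisting solutions can be perturbed independently through the constant term. Both conditions can be checked by finitely many linear programs and rank computations. For $K=\mathbb R^n_+$, (T1) says that all principal minors of $M$ are nonzero. In general, (T1) makes every $L(r)$ finite and gives a constant $c_0$ with

$$\|z\|\le c_0\|\Lambda(z)\|\qquad(z\in\mathbb R^n).\tag{2.2}$$

If $\Lambda$ is injective, both conditions hold. This is the case under strong regularity, and in particular when $M$ is positive definite on $\operatorname{span}K$.

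**Definition 2.2.** The *pattern* of $u\in L(r)$ is the cell whose relative interior contains $u-Mu-r$. The pattern of $x\in S(\varepsilon)$ is the cell whose relative interior contains $x-x^*+F^*-F(x,\varepsilon)$.

For local solutions of a complementarity problem, the pattern records which variables and which slacks vanish.

Three examples show what a correspondence between $S$ and $L$ requires. In each, $x^*=0$, $F^*=0$ and $m=1$.

**Example 2.1.** Differentiability at the reference point is not enough. Let $P=\mathbb R$ and $F(x,\varepsilon)=x+2x^2\sin(1/x)-\varepsilon$, extended continuously to $x=0$. Every $L(r)$ is a singleton. However, $F(\cdot,0)$ is injective on no neighborhood of $0$, so there are arbitrarily small $\varepsilon$ with several local solutions.

**Example 2.2.** Condition (T1) is not enough. Let $P=\mathbb R^2_+$ and $F(x,\varepsilon)=(\varepsilon-x_1,\ x_1^2-x_2)$. For $\varepsilon>0$ there are exactly three solutions: $(0,0)$, $(\varepsilon,0)$ and $(\varepsilon,\varepsilon^2)$. Here $M=-I$, so every $L(r)$ has $0$, $1$, $2$ or $4$ points.

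**Example 2.3.** The constant term must be corrected. Let $P=\mathbb R^2_+$ and

$$F(x,\varepsilon)=(x_1+2x_2-\varepsilon,\ \ 2x_1+x_2-2\varepsilon-\varepsilon^2).$$

The principal minors of $M$ are nonzero, and $\Lambda$ sends the four half-axes to distinct rays. Hence $M$ is transversal. For $\varepsilon>0$,

$$L(B\varepsilon)=\{(\varepsilon,0),(0,2\varepsilon)\},\qquad S(\varepsilon)=\{(0,2\varepsilon+\varepsilon^2)\}.$$

Since $u^TMu>0$ on $K\setminus\{0\}$, this also disproves the conjecture $D(\varepsilon_0)=L(B\varepsilon_0)$ made after Theorem 3.2.1 of Qiu and Magnanti [1987].

Section 3 proves the following.

(i) Under Assumptions 2.1 and 2.2, there is a pattern-preserving bijection between $S(\varepsilon)\cap U$ and $L(B\varepsilon+\gamma(\varepsilon))$ for small $\varepsilon$, where $\gamma$ is negligible.

(ii) Almost every $M$ is transversal. For each $M$ that is not, the conclusion of (i) fails for some polynomial mapping.

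(iii) For transversal $M$, the linearized problem determines exactly which sets can occur as $D(\varepsilon_0)$ under Assumption 2.1, and exactly when directional differentiability is guaranteed.

## 3. Description of Method

We first write both problems as equations.

**Lemma 3.1.** *Suppose Assumption 2.1 holds. For small $(w,\varepsilon)$, we have $x^*+w\in S(\varepsilon)$ if and only if $w=\Pi z$ for a solution $z$ of*

$$\Lambda(z)+h(\Pi z,\varepsilon)=-B\varepsilon.\tag{3.1}$$

*In that case $z=w+F^*-F(x^*+w,\varepsilon)$. Likewise, $u\in L(r)$ if and only if $u=\Pi z$ with $\Lambda(z)=-r$, and then $z=u-Mu-r$.*

**Proof.** Let $N_P$ and $N_K$ denote normal cones. The reduction lemma (Dontchev and Rockafellar [2009, Lemma 2E.4]) states that, for small $(w,v)$,

$$v-F^*\in N_P(x^*+w)\iff v\in N_K(w).$$

The right side is equivalent to $w=\Pi(w+v)$. Take $v=F^*-F(x^*+w,\varepsilon)$ and $z=w+v$. For the last assertion, note that $u\in L(r)$ means $-Mu-r\in N_K(u)$. □

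In both problems, the pattern of a solution is therefore the cell whose relative interior contains $z$.

### 3.1. Linearization of the perturbed solution set

We shall remove $h$ from (3.1) by changing coordinates in both the source and the target. The next lemma solves the linear version of this task.

Let $\mathcal L$ be the space of Lipschitz maps $\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ that vanish at the origin. Give it the norm $\|k\|_*=\sup_{\xi\ne0}\|k(\xi)\|/\|\xi\|$.

**Lemma 3.1.1.** *Suppose $M$ is transversal on $K$. There are a constant $c\ge1$ and linear operators $k\mapsto f$ and $k\mapsto g$ on $\mathcal L$ with the following properties.*

*(a) For every cell $\tau$, every $z\in\tau$ and every $\varepsilon$,*

$$f(z,\varepsilon)\in X_\tau,\qquad\Lambda_\tau f(z,\varepsilon)+k(z,\varepsilon)=g(\Lambda(z),\varepsilon).$$

*(b) For $0<\rho\le\infty$, both $\operatorname{lip}_\rho f$ and $\operatorname{lip}_\rho g$ are at most $c\operatorname{lip}_{c\rho}k$. Also $\|f\|_*\le c\|k\|_*$.*

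**Proof.** See Appendix A. □

**Lemma 3.1.2.** *There is $\eta\in(0,1/2]$, depending only on $K$, with the following property. If $f:\mathbb R^n\to\mathbb R^n$ has $\operatorname{lip}f\le\eta$ and $f(\tau)\subseteq X_\tau$ for every cell, then $z\mapsto z+f(z)$ is a homeomorphism that maps each $\operatorname{ri}\tau$ onto itself.*

**Proof.** See Appendix B. □

**Theorem 3.1.1.** *Suppose Assumptions 2.1 and 2.2 hold. There are negligible maps $\gamma:\mathbb R^m\to\mathbb R^n$ and $\phi:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ with the following property. For every sufficiently small neighborhood $U$ of $x^*$ there is a neighborhood $V$ of $0$ such that, for each $\varepsilon\in V$,*

$$u\longmapsto x^*+u+\phi(u,\varepsilon)$$

*is a pattern-preserving bijection from $L(B\varepsilon+\gamma(\varepsilon))$ onto $S(\varepsilon)\cap U$.*

*Moreover, for some constant $C$ and all small $\rho$, both $\operatorname{lip}_\rho\gamma$ and $\operatorname{lip}_\rho\phi$ are at most $C\omega(C\rho)$. In particular, $\gamma$ and $\phi$ vanish to second order if $\nabla F$ is locally Lipschitz.*

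**Proof.** Choose $\rho_0>0$ with $\delta:=\omega(\rho_0)\le\eta/(2c)$. Compose $h$ with the projection onto the ball of radius $\rho_0$. This leaves $h$ unchanged near the origin and makes it globally $\delta$-Lipschitz.

Let $\mathcal X$ be the set of $f\in\mathcal L$ such that $\operatorname{lip}f\le\eta$ and $f(z,\varepsilon)\in X_\tau$ whenever $z\in\tau$. It contains $0$. It is complete under $\|\cdot\|_*$, since its defining conditions survive pointwise limits. For $f\in\mathcal X$, define

$$k_f(z,\varepsilon)=h\big(\Pi(z+f(z,\varepsilon)),\varepsilon\big).$$

The argument of $h$ is a $2$-Lipschitz function of $(z,\varepsilon)$ that vanishes at the origin. Consequently,

$$\operatorname{lip}_\rho k_f\le2\operatorname{lip}_{2\rho}h\le2\delta.$$

Since $\Pi$ is nonexpansive, we also have $\|k_f-k_{f'}\|_*\le\delta\|f-f'\|_*$.

Applying the first operator of Lemma 3.1.1 to $k_f$ therefore defines a map of $\mathcal X$ into itself, with contraction constant $c\delta\le1/4$. Let $f$ be its fixed point, and let $g$ be the image of $k_f$ under the second operator. Then $\operatorname{lip}g\le\eta$, and for small $\rho$,

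$$\operatorname{lip}_\rho f,\ \operatorname{lip}_\rho g\ \le\ 2c\,\omega(2c\rho).\tag{3.2}$$

Define homeomorphisms of $\mathbb R^n$ by

$$\Phi_\varepsilon(z)=z+f(z,\varepsilon),\qquad\Psi_\varepsilon(y)=y+g(y,\varepsilon).$$

By Lemma 3.1.2, $\Phi_\varepsilon$ preserves the relative interior of each cell. For $z\in\operatorname{ri}\tau$ we thus have $\Lambda(\Phi_\varepsilon(z))=\Lambda(z)+\Lambda_\tau f(z,\varepsilon)$. Lemma 3.1.1(a) now gives

$$\Lambda(\Phi_\varepsilon(z))+h(\Pi\Phi_\varepsilon(z),\varepsilon)=\Psi_\varepsilon(\Lambda(z))\qquad\text{for all }z,\varepsilon.\tag{3.3}$$

Let $\psi(\varepsilon)=-\Psi_\varepsilon^{-1}(-B\varepsilon)$. Then $\psi(0)=0$ and

$$\psi(\varepsilon)=B\varepsilon+\gamma(\varepsilon),\qquad\text{where }\gamma(\varepsilon)=g(-\psi(\varepsilon),\varepsilon).$$

Since $\operatorname{lip}g\le1/2$, this identity implies $\operatorname{lip}\psi\le2\|B\|+1$. The bound on $\gamma$ follows from (3.2).

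By (3.3), the solutions of (3.1), with the modified $h$, are exactly the points $\Phi_\varepsilon(z)$ with $\Lambda(z)=-\psi(\varepsilon)$. By (2.2) they all have norm $O(\|\varepsilon\|)$. Take $U$ and $V$ so small that Lemma 3.1 applies and $h$ is unmodified on $(U-x^*)\times V$. Shrink $V$ so that all the points $x^*+\Pi\Phi_\varepsilon(z)$ lie in $U$. Lemma 3.1 then shows that

$$\Pi z\longmapsto x^*+\Pi\Phi_\varepsilon(z)$$

is a bijection from $L(\psi(\varepsilon))$ onto $S(\varepsilon)\cap U$. It preserves patterns because $\Phi_\varepsilon$ preserves each $\operatorname{ri}\tau$.

Finally, put $\bar f(z,\varepsilon)=\Pi\Phi_\varepsilon(z)-\Pi z$. For $z$ in the cell $G+H$, this is the orthogonal projection of $f(z,\varepsilon)$ onto $\operatorname{span}G$. Splitting a segment among the cells gives $\operatorname{lip}_\rho\bar f\le\operatorname{lip}_\rho f$. Hence

$$\phi(u,\varepsilon)=\bar f(u-Mu-\psi(\varepsilon),\varepsilon)$$

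represents the bijection and satisfies the stated bound. □

**Corollary 3.1.1.** *Under Assumptions 2.1 and 2.2, the following hold for small $U$.*

*(a) For small $\varepsilon$, the set $S(\varepsilon)\cap U$ is finite and lies within $O(\|\varepsilon\|)$ of $x^*$.*

*(b) If $L(r)\ne\emptyset$ for every $r$, then $S(\varepsilon)\cap U\ne\emptyset$ for every small $\varepsilon$.*

*(c) If $B$ has rank $n$, then $B\varepsilon+\gamma(\varepsilon)=B\theta(\varepsilon)$ for a local bi-Lipschitz homeomorphism $\theta$ with $\theta-\mathrm{id}$ negligible. In this case the converse of (b) holds.*

**Proof.** Parts (a) and (b) follow from the theorem, (T1) and (2.2). For (c), take a right inverse $B^+$ of $B$ and put $\theta=\mathrm{id}+B^+\gamma$. Then $B\theta$ maps neighborhoods of $0$ onto neighborhoods of $0$. The converse of (b) follows from the homogeneity of $L$. □

### 3.2. Genericity and necessity of transversality

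Condition (T2) may involve far more subspaces than $M$ has entries. It is nevertheless generic.

**Theorem 3.2.1.** *For every polyhedral cone $K$ there is a nonzero polynomial in the entries of $M$ such that $M$ is transversal on $K$ wherever the polynomial does not vanish.*

**Proof.** Condition (T1) holds when $\det\Lambda_\tau\ne0$ for all $n$-dimensional cells. These determinants are polynomials in $M$, and they equal $1$ at $M=I$.

For each list of distinct cells $\tau_i=G_i+H_i$, $i=1,\dots,l$, consider the homogeneous linear system

$$r+Mw_i+v_i=0\qquad(i=1,\dots,l)\tag{3.4}$$

in the unknowns $r\in\mathbb R^n$, $w_i\in\operatorname{span}G_i$ and $v_i\in\operatorname{span}H_i$. In fixed bases, choose a minor of its coefficient matrix that has the largest order among those not identically zero in $M$. There are finitely many lists. Our polynomial is the product of the chosen minors and the determinants above.

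Suppose this product is nonzero at $M$. Let $z_i=w_i+v_i\in\operatorname{ri}\tau_i$ be distinct points with $w_i=\Pi z_i$ and $\Lambda(z_i)=-r$. The cells are distinct by (T1). The points $w_i$ are distinct because $v_i=-r-Mw_i$. We must show that the vector space

$$Z=\Big\{(\nu_1,\dots,\nu_l):\ \nu_i\perp W_{\tau_i},\ \sum_i\nu_i=0\Big\}$$

is zero.

Let $M'$ be any matrix. By the choice of the minor, system (3.4) has constant rank near $M$. By Cramer's rule, our solution therefore extends to a differentiable curve of solutions for the matrices $M+sM'$. Differentiating at $s=0$ gives

$$\dot r+M'w_i+(M\dot w_i+\dot v_i)=0,$$

where the term in parentheses belongs to $W_{\tau_i}$. For $(\nu_i)\in Z$, multiply by $\nu_i^T$ and sum to obtain $\sum_i\nu_i^TM'w_i=0$. Since $M'$ is arbitrary,

$$\sum_i\nu_iw_i^T=0.$$

It follows that $(\lambda(w_i)\nu_i)_i\in Z$ for every linear function $\lambda$ and every $(\nu_i)\in Z$. By iteration, the same is true for every polynomial $\lambda$. Choose a polynomial equal to $1$ at $w_j$ and to $0$ at the other $w_i$. The resulting element of $Z$ has sum $\nu_j$, so $\nu_j=0$. □

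A polyhedron has only finitely many critical cones. One polynomial therefore serves for all reference solutions on $P$.

**Theorem 3.2.2.** *Fix $P$, $x^*$ and $F^*$, and suppose $M$ is not transversal on $K$. There is a polynomial mapping $F(x,t)$ with a scalar parameter, satisfying $F(x^*,0)=F^*$ and $\nabla_xF(x^*,0)=M$, with the following property. For every sufficiently small $U$ and all sufficiently small $t>0$, no set $L(r)$, $r\in\mathbb R^n$, admits a pattern-preserving bijection onto $S(t)\cap U$.*

**Proof.** Given a vector $\bar r$ and a polynomial map $p$ of degree $\kappa$, put

$$F(x^*+w,t)=F^*+Mw+t\bar r+t^{\kappa+2}p(w/t).$$

This is a polynomial with the required value and Jacobian. After replacing $z$ by $tz$ and writing $s=t^{\kappa+1}$, equation (3.1) becomes

$$\Lambda(z)+s\,p(\Pi z)=-\bar r.\tag{3.5}$$

Scaling does not change patterns. Solutions of (3.5) that stay bounded as $t\downarrow0$ give points of $S(t)\cap U$. We choose $\bar r$ and $p$ in two cases.

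*Case 1: (T1) fails.* Then $\Lambda_\tau$ is singular for some cell $\tau=G+(K^\circ\cap G^\perp)$. Let $E=\operatorname{span}G$, and let $A:E\to E$ be $M$ followed by orthogonal projection onto $E$. The map $A$ is singular. Choose orthonormal bases $a_1,\dots,a_j$ of $\ker A$ and $b_1,\dots,b_j$ of $\ker A^T\subseteq E$.

Take $\bar u\in\operatorname{ri}G$ and $\bar v\in\operatorname{ri}(K^\circ\cap G^\perp)$. For a small fixed $\alpha>0$, set

$$\bar r=-M\bar u-\bar v,\qquad\lambda_i(u)=a_i^T(u-\bar u),\qquad p=\lambda_1(\lambda_1-\alpha)b_1+\sum_{i\ge2}\lambda_ib_i.$$

If $z\in\tau$ solves (3.5) and $u=\Pi z$, then projection onto $E$ gives $A(u-\bar u)+sp(u)=0$. The two terms are orthogonal, so both vanish. Thus $u=\bar u$ or $u=\bar u+\alpha a_1$.

The corresponding vectors $z-u$ are $\bar v$ and $\bar v-\alpha Ma_1$. Since $Ma_1\in E^\perp=\operatorname{span}(K^\circ\cap G^\perp)$, both choices give solutions in $\operatorname{ri}\tau$ when $\alpha$ is small. Exactly two local solutions therefore have pattern $\tau$. But the points of $L(r)$ with a given pattern form a convex set, which cannot have exactly two elements.

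*Case 2: (T1) holds and (T2) fails.* Take distinct $z_i\in\operatorname{ri}\tau_i$ with a common image $-\bar r$, and vectors $\nu_i\perp W_{\tau_i}$ with $\sum_i\nu_i=0$ and $\nu_1\ne0$.

Let $\bar\tau\supseteq\tau_1$ be an $n$-dimensional cell. By (T1), $W_{\bar\tau}=\mathbb R^n$, so $\bar\tau\ne\tau_1$. The faces of $\bar\tau$ having $\tau_1$ as a facet span $\mathbb R^n$, because they correspond to the extreme rays of the pointed cone $(\bar\tau+X_{\tau_1})/X_{\tau_1}$. For one such face $\tau'$, the functional $\nu_1^T\Lambda_{\tau'}$ is therefore nonzero. Its kernel is $X_{\tau_1}$, so

$$\nu_1^T\Lambda(z)\ne0\qquad(z\in\operatorname{ri}\tau').\tag{3.6}$$

Fix $z'\in\operatorname{ri}\tau'$. The points $u_i=\Pi z_i$ are distinct. Put

$$\chi(u)=\prod_{i\ge2}\|u-u_i\|^2,\qquad p(u)=-\chi(u)\Lambda(z').$$

Then $z_2,\dots,z_l$ solve (3.5). Since $\chi(u_1)>0$, the intermediate value theorem gives, for small $s>0$, a root $\lambda\in(0,1)$ of $\lambda=s\chi(u_1+\lambda\Pi z')$. The point $z_1+\lambda z'\in\operatorname{ri}\tau'$ also solves (3.5).

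Hence the patterns $\tau',\tau_2,\dots,\tau_l$ all occur in $S(t)\cap U$. If they all occurred in $L(r)$, then $r\in W_{\tau_i}$ for $i\ge2$, and so $\nu_1^Tr=0$. We would also have $-r\in\Lambda(\operatorname{ri}\tau')$, contrary to (3.6). □

### 3.3. Directional differentiability of the perturbed solutions

Fix $P,x^*,F^*,M,B$, and call $F$ *admissible* if it satisfies Assumption 2.1 with these data. Fix $\varepsilon_0\ne0$ and put $q=B\varepsilon_0$.

Call $d\in L(q)$ *stable* if $\operatorname{dist}(d,L(r))\to0$ as $r\to q$. Let $L_s(q)$ be the set of stable points. This notion involves only changes in the constant term of the linearized problem.

**Theorem 3.3.1.** *Suppose $M$ is transversal on $K$.*

*(a) For every admissible $F$,*

$$L_s(q)\subseteq D(\varepsilon_0)\subseteq L(q).$$

*For each $d\in L_s(q)$ there are solutions $x(t)\in S(t\varepsilon_0)$, defined for all small $t>0$, with $x(t)=x^*+td+o(t)$.*

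*(b) Every set $T$ with $L_s(q)\subseteq T\subseteq L(q)$ equals $D(\varepsilon_0)$ for some admissible polynomial $F$ of degree at most two.*

**Proof.** (a) Put $q_t=q+\gamma(t\varepsilon_0)/t$, so that $q_t\to q$. The sets $L(q_t)$ are uniformly bounded by (2.2). By Theorem 3.1.1,

$$\frac{(S(t\varepsilon_0)\cap U)-x^*}{t}=\Big\{u+\frac{\phi(tu,t\varepsilon_0)}{t}:\ u\in L(q_t)\Big\}.$$

The correction on the right tends to zero uniformly. The claims follow from the closed graph of $L$ and the definition of stability.

(b) If $L(q)$ is empty, take $F$ affine. Otherwise write $L(q)=\{d_1,\dots,d_l\}$, with $z_i=d_i-Md_i-q\in\operatorname{ri}\tau_i$. Let $\Lambda_i'$ be the directional derivative of $\Lambda$ at $z_i$. Piecewise linearity gives

$$\Lambda(z_i+\xi)=-q+\Lambda_i'(\xi)\qquad\text{for small }\xi.\tag{3.7}$$

The cones $\tau+X_{\tau_i}$, for cells $\tau\supseteq\tau_i$, cover $\mathbb R^n$, and $\Lambda_i'=\Lambda_\tau$ on each of them. The range $Y_i$ of $\Lambda_i'$ is therefore a cone with $Y_i+W_{\tau_i}=Y_i$. By (T1), $\|\xi\|$ is bounded by a constant times $\|\Lambda_i'(\xi)\|$. Hence $Y_i=\mathbb R^n$ implies that $d_i$ is stable.

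For $d_i\notin T$ we can thus choose $a_i\notin Y_i$. For $d_i\in T$ put $a_i=0$. Let $y$ satisfy (2.1). Then $y\in Y_i$ exactly when $d_i\in T$.

By (3.7), if $d_i\in T$, the set $L(q-ty)$ contains a point tending to $d_i$ as $t\downarrow0$. If $d_i\notin T$, it misses a fixed neighborhood of $d_i$ for all small $t>0$. Now take

$$F(x^*+w,\varepsilon)=F^*+Mw+B\varepsilon-\frac{(\varepsilon_0^T\varepsilon)^2}{\|\varepsilon_0\|^4}\,y.$$

By Lemma 3.1 and (2.2), $S(t\varepsilon_0)\cap U=x^*+tL(q-ty)$ for small $t>0$. Therefore $D(\varepsilon_0)=T$. □

**Corollary 3.3.1.** *Suppose $M$ is transversal on $K$. The following are equivalent.*

*(i) For every admissible $F$, the local solution set is directionally differentiable along $\varepsilon_0$.*

*(ii) $L(q)$ consists of one point $d$, and $L(r)\ne\emptyset$ for all $r$ near $q$.*

*When these conditions hold, the derivative is $d$.*

**Proof.** Suppose (ii) holds. Since $L$ is locally bounded and has closed graph, $d$ is stable. By Theorem 3.3.1(a), local solutions exist for small $t$ and $D(\varepsilon_0)=\{d\}$. The difference quotients are bounded by Corollary 3.1.1(a), so they converge to $d$.

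Suppose (i) holds. By Theorem 3.3.1(b), both $L_s(q)$ and $L(q)$ occur as $D(\varepsilon_0)$. Both are therefore singletons, which gives (ii). □

**Remark.** If $M$ is positive definite on $\operatorname{span}K$, then $M$ is transversal and (ii) holds for every $q$. For strictly differentiable mappings, Corollary 3.3.1 thus contains the differentiability theorem of Qiu and Magnanti. By Theorem 3.2.1, it replaces their sufficient condition by a necessary and sufficient one for almost every Jacobian.

## 4. Perturbed traffic equilibria with nonmonotone costs

Let $\Delta$ be the link-path incidence matrix of a network, $\Gamma$ its origin-destination-path incidence matrix, and $b$ a fixed demand vector. The feasible link flows form the polyhedron

$$P=\{\Delta\xi:\ \Gamma\xi=b,\ \xi\ge0\}.$$

If $F$ is the vector of link costs, then $S(\varepsilon)$ is the set of equilibrium link flows. Qiu and Magnanti [1987, Section 4.1] describe $K$ in terms of paths, and interpret the linearized problem as an equilibrium problem on an auxiliary network with affine costs $Mu+r$.

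Section 3 uses neither an inequality description of $P$ nor uniqueness of path flows. Suppose the costs are strictly differentiable and $M$ is transversal. The equilibria near $x^*$ then correspond one-to-one to the auxiliary equilibria for $r=B\varepsilon+\gamma(\varepsilon)$, whether or not the costs are monotone. Corollary 3.3.1 becomes a test on the auxiliary network.

Genericity here refers to all $n\times n$ Jacobians. Theorem 3.2.1 makes no assertion within a prescribed sparse or symmetric family. For such costs, transversality must be checked.

## 5. Example

We construct problems of degree zero to which Corollary 3.3.1 applies. The starting matrix is modelled on the example of Howe [1983]. Let $K=\mathbb R^4_+$, let $\mathbf 1$ be the vector of ones, and put

$$\beta=\tfrac15(2,2,2,4)^T,\qquad M_0=\mathbf 1\beta^T-I.$$

**Lemma 5.1.** *For every $M$ near $M_0$, the normal map has degree zero and $L(r)\ne\emptyset$ for all $r$.*

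**Proof.** For $\alpha\subseteq\{1,2,3,4\}$, write $\beta(\alpha)=\sum_{i\in\alpha}\beta_i$, and use the same notation for other vectors. Call $\alpha$ *light* if $\beta(\alpha)<1$ and *heavy* if $\beta(\alpha)>1$. The light sets are the empty set, the singletons and the pairs in $\{1,2,3\}$. All other sets are heavy. The principal minor of $M_0$ indexed by $\alpha$ is $(-1)^{|\alpha|}(1-\beta(\alpha))\ne0$.

For $M_0$, the problem reads $u\ge0$, $y=M_0u+r\ge0$, $u^Ty=0$. Put $\mu=\min_ir_i$ and $a_i=\beta_i(r_i-\mu)\ge0$. If we set $y_i=0$ on $\alpha$ and $u_i=0$ off $\alpha$, the remaining variable with index $i$ equals

$$(r_i-\mu)+\frac{a(\alpha)+\mu}{1-\beta(\alpha)}.\tag{5.1}$$

At $r=-\mathbf 1$, these values are positive for heavy sets and negative for light sets. The solutions therefore correspond to three pairs, four triples and the full set. Summing the signs of their minors gives the degree $-3+4-1=0$. All these signs persist for $M$ near $M_0$.

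For solvability, homogeneity and compactness of the unit sphere reduce the claim to the following: for each $r\ne0$, all problems near $(M_0,r)$ are solvable. If the fraction in (5.1) is positive for some $\alpha$, we have a strictly complementary solution with a nonsingular basis, and it persists.

Otherwise, relabel so that $a_1\le a_2\le a_3$. The sets $\{4\}$, $\{2,3\}$, $\{1,4\}$ and $\{1,2,3\}$ give

$$\max(a_4,\ a_2+a_3)\le-\mu\le\min(a_1+a_4,\ a_1+a_2+a_3).$$

If $a_4=0$, these inequalities force $a=0$ and $\mu=0$, hence $r=0$. Thus $a_4>0$. Some $a_i$ vanishes, so $a_1=0$ and $a_4=-\mu$. By (5.1), $\alpha=\{4\}$ gives a solution with $u_4>0$.

Eliminate $u_4$ by the equation $y_4=0$. The remaining problem in three variables has a nonnegative constant term and the matrix $2\cdot\mathbf 1\mathbf 1^T-I$, whose entries are positive. For nearby data, the reduced matrix $\hat M$ still has positive entries. It is strictly copositive, so the reduced problem is solvable for every constant term $\hat r$ (Cottle, Pang and Stone [1992, Section 3.8]). Any solution satisfies $u_i\le\max(0,-\hat r_i)/\hat M_{ii}$, and is therefore small. Hence $u_4$ stays positive, and the full problem is solvable. □

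By Theorem 3.2.1, almost every $M$ in this neighborhood is transversal. Fix one, let $P=\mathbb R^4_+\times\mathbb R$, and write $x=(\bar x,x_5)$. For scalar $\varepsilon$, put

$$F(x,\varepsilon)=(M\bar x,\ x_5-\varepsilon)+h(x,\varepsilon),$$

where $h$ is any $C^1$ map with $h(0,0)=0$ and $\nabla h(0,0)=0$.

At $x^*=0$ the cells have the form $\tau\times\mathbb R$, so the Jacobian $\operatorname{diag}(M,1)$ is transversal. The linearized problem is solvable for every constant term, and $L(B\varepsilon_0)=\{(0,0,0,0,\varepsilon_0)\}$.

For every such $h$, Corollaries 3.1.1 and 3.3.1 show that local solutions exist for all small $\varepsilon$, and that the local solution set has the directional derivative $(0,0,0,0,\varepsilon_0)$. The local degree of the normal map is zero, both at the origin and at this derivative. Thus neither strong regularity nor a nonzero-degree theorem gives this conclusion.

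## 6. Conclusions

For a strictly differentiable variational inequality on a fixed polyhedron, a transversal Jacobian makes the local solution set a copy of a linearized solution set, with the same patterns and the same first-order positions. Transversality holds for almost every Jacobian. It is exactly the condition under which this statement holds for all smooth problems with that Jacobian. Within this class, unique solvability of the linearized problem in the given direction, together with its solvability nearby, is necessary and sufficient to guarantee a directional derivative.

We have not characterized directional differentiability for nontransversal Jacobians, or for mappings that are not strictly differentiable. Earlier degree-theoretic conditions still apply to some of those problems. We also leave open whether transversality is generic among symmetric matrices.

## Appendix A: Proof of Lemma 3.1.1

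We perform the same construction for each $\varepsilon$, and suppress $\varepsilon$ until the end.

Choose a finite subdivision $\Sigma$ of $\mathbb R^n$ into simplicial cones, meeting face to face and closed under taking faces, such that every $\Lambda(\tau)$ is a union of its members. To obtain one, cut $\mathbb R^n$ by the coordinate hyperplanes and by the hyperplanes in inequality descriptions of the cones $\Lambda(\tau)$, and triangulate the result.

By (T1), $\Lambda(\operatorname{ri}\tau)$ is $\Lambda(\tau)$ with the images of the proper faces of $\tau$ removed. Hence, for $\sigma\in\Sigma$, the set $\operatorname{ri}\sigma$ either lies in $\Lambda(\operatorname{ri}\tau)$ or misses it. Let $I(\sigma)$ be the set of cells for which the first alternative holds.

For $\tau\in I(\sigma)$, the linear map $\Lambda_\tau^{-1}$ sends $\sigma$ into $\tau$. For $y\in\operatorname{ri}\sigma$, the preimages of $y$ under $\Lambda$ are exactly the distinct points $\Lambda_\tau^{-1}y\in\operatorname{ri}\tau$, $\tau\in I(\sigma)$.

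By (2.1), the natural map $\mathbb R^n\to\prod_{\tau\in I(\sigma)}\mathbb R^n/W_\tau$ is onto. A linear right inverse gives matrices $R_\tau$, depending also on $\sigma$, such that $R_\tau W_\tau=\{0\}$ and

$$\Big(\sum_{\tau'\in I(\sigma)}R_{\tau'}a_{\tau'}\Big)-a_\tau\in W_\tau\qquad(\tau\in I(\sigma))\tag{A.1}$$

for arbitrary vectors $a_\tau$.

We define $g$ on the cones of $\Sigma$ by induction on their dimension, maintaining two properties. First,

$$g(\Lambda(z))-k(z)\in W_\tau\quad\text{whenever }z\in\tau\text{ and }g(\Lambda(z))\text{ is defined}.\tag{A.2}$$

Second, on each closed cone already treated, $g$ is a finite sum

$$g(y)=\sum_jA_j\,k(Q_jy),\tag{A.3}$$

with matrices $A_j,Q_j$ independent of $k$.

Suppose $g$ is defined on the proper faces of $\sigma$, and let $e_1,\dots,e_s$ be the generators of $\sigma$. For $J\subseteq\{1,\dots,s\}$, let $\pi_J$ set to zero the coordinates of $y=\sum_iy_ie_i$ indexed by $J$. Use the usual inclusion-exclusion extension

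$$\tilde g(y)=\sum_{J\ne\emptyset}(-1)^{|J|+1}g(\pi_Jy)\qquad(y\in\sigma).$$

For $\sigma=\{0\}$ the sum is empty, which starts the induction. If $y_i=0$, the terms for $J$ and $J\cup\{i\}$ cancel for every nonempty $J$ not containing $i$, and only $g(y)$ remains. Thus $\tilde g=g$ on the relative boundary of $\sigma$.

Now define, on all of $\sigma$,

$$g(y)=\tilde g(y)+\sum_{\tau\in I(\sigma)}R_\tau\big[k(\Lambda_\tau^{-1}y)-\tilde g(y)\big].$$

On the relative boundary, each bracket lies in $W_\tau$ by (A.2). The correction vanishes there, so the definition agrees with the previous one.

On $\operatorname{ri}\sigma$, (A.1) gives (A.2) for the smallest cell containing each preimage. It then holds for every cell containing that preimage, since a larger cell has a larger space $W_\tau$. The form (A.3) is preserved, because each $\pi_J$ with $J\ne\emptyset$ maps $\sigma$ linearly into a proper face. This completes the induction.

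Using (A.2) and (T1), put

$$f(z)=\Lambda_\tau^{-1}\big[g(\Lambda(z))-k(z)\big]\qquad(z\in\tau).$$

This is well defined, since every cell containing $z$ gives the same value as the smallest one. Property (a) follows. On each polyhedral cone $\{z\in\tau:\Lambda(z)\in\sigma\}$, the map $f$ also has the form (A.3).

Restore $\varepsilon$. Each of $f$ and $g$ is now given by formulas $\sum_jA_jk(Q_jy,\varepsilon)$ on finitely many closed convex sets covering $\mathbb R^n\times\mathbb R^m$. Both maps vanish at the origin and depend linearly on $k$. For $c$ large enough, the bounds in (b) hold on each of these sets. A segment in a ball splits into finitely many subsegments, each contained in one set. The Lipschitz bounds therefore hold on the whole ball. □

## Appendix B: Proof of Lemma 3.1.2

Since $\operatorname{lip}f<1$, the contraction principle shows that $\Phi=\mathrm{id}+f$ is a homeomorphism of $\mathbb R^n$. It maps each cell $\tau$ into $X_\tau$.

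Let $\tau'$ be a facet of $\tau$. Let $a$ be a linear functional on $X_\tau$ that is nonnegative on $\tau$ and has kernel $X_{\tau'}$. Fix finitely many generators $e_j$ of the cone $\tau$. Given $z=\sum_j\lambda_je_j$ with $\lambda_j\ge0$, omit the terms with $a(e_j)>0$. This gives $z'\in\tau'$ with

$$\|z-z'\|\le c_1a(z),\qquad c_1=\max_{a(e_j)>0}\frac{\|e_j\|}{a(e_j)}.$$

Since $f(z')\in X_{\tau'}$, we have $a(f(z'))=0$. Therefore

$$|a(f(z))|\le\eta\,\|a\|\,c_1\,a(z).$$

Choose $\eta\le1/2$ so that $\eta\|a\|c_1\le1/2$ for each of the finitely many pairs $(\tau,\tau')$. Then $a(\Phi(z))\ge a(z)/2$ on $\tau$.

The set $\operatorname{ri}\tau$ consists of the points of $X_\tau$ at which all facet functionals are positive. Hence $\Phi(\operatorname{ri}\tau)\subseteq\operatorname{ri}\tau$. These sets partition $\mathbb R^n$ and $\Phi$ is onto, so each inclusion is an equality. □
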